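# Reweighing under Correct Specification: A Cube-Root Law for Uncertain Test Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A correctly specified model is commonly thought to make covariate shift correction unnecessary, because the true regression function is best under every test distribution. We ask whether a single *learner*, given a finite sample, can likewise be best under every test distribution. We study regression with squared loss, bounded labels and a known training marginal, against an adversary who mixes $k$ given populations. For every convex class containing the truth and every sample size, we prove that one learner, which is not told the mixture, is within a factor $O(k^{1/3}\log^2 k)$ of the minimax risk of every mixture. The exponent is optimal: on a constructed $\ell_1$-constrained linear model, ordinary importance-weighted least squares beats every such learner by $\Omega(k^{1/3})$ in worst-case risk. For disjoint populations and at least $k$ labels, we also determine, up to logarithms, how the largest gap depends on the adversary's strength, on extra labels and on unlabelled test data. For disjoint populations without convexity, the exponent becomes $1/2$. The upper bounds are information-theoretic.

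## 1. Introduction

Predictors are often built before anyone knows where they will be used. A risk score may be trained on a national registry divided into $k$ patient strata, and then sent to clinics that each see their own mixture of those strata. One could retrain the score for each clinic by reweighing the registry. It is useful to know how much this can gain over sending the same score to everyone.

Wen et al. (2014) posed this question as a game under *covariate shift*, where $p(y|x)$ is fixed and an adversary changes the distribution of $x$. They called a model *dominant* if it is optimal against every move of the adversary, and showed that a correctly specified class always contains one. This settles the matter at the population level. With finite data there are three scenarios to distinguish. If the class is misspecified, different clinics may need different models. If it is correct, regular and low-dimensional, and data are plentiful, unweighed maximum likelihood is essentially optimal for every clinic (Ge et al., 2024). In the third scenario the class is correct but rich. The learner must then decide which weak signals to fit and which to treat as noise, and the right decision depends on where the predictor will be tested.

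In this paper we measure that dependence, for squared loss, bounded labels and a known training marginal. We make two main contributions. First, we prove a universal limit. For any correct convex class, any $k$ populations and any sample size, knowing the test mixture improves the minimax risk by at most $O(k^{1/3}\log^2k)$ over one fixed learner. No assumption is made on dimension, smoothness, entropy or density ratios. Second, we construct a correct convex class on which importance reweighing itself gains $\Omega(k^{1/3})$ over *all* learners that are not told the mixture. Correct specification therefore does not make reweighing unnecessary, and we identify its largest possible value up to logarithms.

For disjoint populations, we also ask what can substitute for knowledge of the test distribution. We give bounds, matching up to logarithms when there are at least $k$ labels, in terms of the number of extra labels and unlabelled test points.

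## 2. Related Work

Our starting point is the game of Wen et al. (2014), including their linearly parametrized adversary and its box constraint. Shimodaira (2000) showed that, under correct specification, constant weights are asymptotically best among weighted likelihood estimators. Ge et al. (2024) proved that maximum likelihood is essentially minimax for each target in regular parametric models, once the sample size passes a problem-dependent threshold. Gogolashvili et al. (2023) studied when kernel regression needs weighting, with an emphasis on misspecification.

Many results concern particular nonparametric classes (Kpotufe & Martinet, 2021; Pathak et al., 2022). Ma et al. (2023) showed that tuned, unweighed kernel ridge regression is nearly minimax over bounded shifts for kernels with regular eigenvalues, while constrained least squares is not. Wang (2023) exhibited two targets for which no single ridge penalty is optimal. Lei et al. (2021) designed near-minimax linear estimators that use the target covariance. The negative results just mentioned concern specific estimators, and the positive results concern specific classes. Our lower bound covers all learners, and our upper bound covers all bounded convex classes.

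Besides this literature, estimation under an incompletely specified quadratic loss goes back to Brown (1975). Cai et al. (2007) found a logarithmic conflict between global and pointwise risks over smoothness classes. We are not aware of an earlier sharp bound for general convex classes.

Our proofs borrow several tools. These are the Hellinger modulus of a convex class (Donoho & Liu, 1991), the hypercube method (Assouad, 1983), time-averaged Bayes predictors (Yang & Barron, 1999), an exponential bound on cumulative Hellinger distance (Hutter & Muchnik, 2007), and leave-one-out symmetry (Haussler et al., 1994). Revealing a few random coordinates is the "pinning" idea of Montanari (2008) and Raghavendra & Tan (2012). Our random set system resembles the one Balcan & Harvey (2011) used for submodular functions. The main new step is to apply Assouad's method to a hypercube of pinned posterior means.

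## 3. Learning with a Correct Model as a Game

Suppose we observe $n\ge1$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$, $y_i\in\{-1,1\}$ and $\mathbb E[y_i|x_i]=f(x_i)$. The unknown $f$ belongs to a class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$. We write $P_f$ for the law of one pair. Labels in $[-1,1]$ with unrestricted noise give the same minimax risks, since a learner can replace $y$ by a random sign with mean $y$.

The adversary chooses a test distribution $Q=\sum_{j=1}^k\alpha_jQ_j$, where $Q_1,\dots,Q_k$ are probability distributions on $\mathcal X$ and $\alpha$ is a probability vector. This includes all normalized reweighing functions that are non-negative combinations of $k$ basis functions. The populations are *disjoint* if they are carried by disjoint sets. All learners know $\mathcal F$, $P$ and $Q_1,\dots,Q_k$. A learner is *oblivious* if it is not told $Q$.

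For a finite measure $\nu$, let $\|g\|_\nu^2=\int g^2d\nu$. The excess squared loss of a predictor $\hat f$ under $Q$ is $\|\hat f-f\|_Q^2$. The best guarantee available to a learner who knows $\nu$ is

$$R_n(\nu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_\nu^2. \tag{1}$$

This quantity is monotone and positively homogeneous in $\nu$. One learner that uses $Q$ is importance-weighted least squares:

$$\hat f_Q\in\operatorname*{argmin}_{g\in\mathcal F}\sum_{i=1}^n\frac{dQ}{dP}(x_i)\,(y_i-g(x_i))^2. \tag{2}$$

Throughout, $c,C,C_0,C_1$ denote positive absolute constants, and $\Lambda=\log(ek)$.

### 3.1. Solving the Game through Priors

Let $\mathcal N$ be any set of non-negative combinations of the $Q_j$. For any sample size,

$$\min_{\hat f}\sup_{\nu\in\mathcal N,\,f\in\mathcal F}\mathbb E_f\|\hat f-f\|_\nu^2=\sup_\Pi\min_{\hat f}\mathbb E_{(\nu,f)\sim\Pi}\,\mathbb E_f\|\hat f-f\|_\nu^2, \tag{3}$$

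where $\Pi$ ranges over finitely supported distributions on $\mathcal N\times\mathcal F$.

Indeed, averaging and clipping let us restrict to deterministic learners with values in $[-1,1]$. These form a weakly compact convex subset of $L^2(P_0^n\times\sum_jQ_j)$, where $P_0$ is the law for $f=0$. Each risk is convex and weakly lower semicontinuous on this set, and the payoff is affine in $\Pi$. These are the hypotheses of the minimax theorem (Fan, 1953).

For a single $\nu$, the inner minimum on the right is attained by the posterior mean, which does not depend on $\nu$. Hence $R_n$ is a supremum of linear functions of $\nu$, and so it is convex. The difficulty for an oblivious learner is that $\Pi$ may *correlate* $\nu$ with $f$.

### 3.2. Adding Labels and Unlabelled Test Data

Let $k=sB$ for positive integers $s$ and $B$. The *box adversary* is

$$\mathcal A_B=\Big\{\sum_j\alpha_jQ_j\ \Big|\ \sum_j\alpha_j=1,\ 0\le\alpha_j\le B/k\Big\}.$$

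When $P$ is the average of the $Q_j$, its density ratios are at most $B$. Let $R^*=\sup_{Q\in\mathcal A_B}R_n(Q)$ be the value of the game when the adversary announces $Q$.

We compare this with an oblivious learner that receives $N\ge n$ labelled training pairs and $m\ge0$ independent unlabelled points from $Q$. Let $V_{N,m}$ be its minimax risk over $f\in\mathcal F$ and $Q\in\mathcal A_B$, and put $\gamma=N/n$.

## 4. Relating Covariate Shift to Correct Specification

This section states our results. The upper bounds are proved in Appendix A and the lower bounds in Appendix B. We first carry the notion of dominance from models to learners.

**Definition 1** (Dominant Learner). *An oblivious learner using $n$ training pairs and no test data is $G$-dominant if, for every mixture $Q$ of $Q_1,\dots,Q_k$,*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_Q^2\le G\,R_n(Q).$$

The benchmark is computed separately for each $Q$, so easy test distributions must receive correspondingly small errors. If a $G$-dominant learner exists, then no use of $Q$, by reweighing or otherwise, can improve on its worst-case risk by more than $G$.

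**Theorem 2.** *Suppose $\mathcal F$ is convex. For every $P$, every $Q_1,\dots,Q_k$ and every $n$, there is a $Ck^{1/3}\log^2(ek)$-dominant learner.*

The populations may overlap, and they need not be absolutely continuous with respect to $P$. The next result shows that the exponent cannot be reduced, and that Eq. (2) attains it.

**Theorem 3.** *Let $B$ be a sufficiently large integer, $k=B^3$ and $n\ge k$. Let $P$ be uniform on $k$ points, and let the $Q_j$ be the point masses. There are a convex class $\mathcal F$, a family $\mathcal Q\subseteq\mathcal A_B$ and a number $r>0$ such that:*

1. *for all $f\in\mathcal F$ and $Q\in\mathcal Q$, the reweighed solution $\hat f_Q$ has risk at most $r$;*
2. *every oblivious learner with $n$ training pairs has risk at least $ck^{1/3}r$ for some $f\in\mathcal F$ and $Q\in\mathcal Q$, even if it also receives up to $cB/\log B$ unlabelled test points.*

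The cube root comes from balancing two effects. If the adversary spreads its mass over $s$ populations, then averaging over all populations loses at most $k/s$. On the other hand, revealing $u$ of those $s$ populations reduces the loss factor to about $s/u$, and in a convex class doing without this hint costs about $u$ more. This gives $\sqrt s$, and $\min\{k/s,\sqrt s\}\le k^{1/3}$. Both effects appear in the following tradeoff.

**Theorem 4.** *Suppose the populations are disjoint, and let*

$$\Phi=\min\Big\{B,\ \sqrt{\frac{kn}{BN}},\ \frac{k}{B(m+1)}\Big\}.$$

1. *For every convex $\mathcal F$, we have $V_{N,m}\le C\log^2(ek)\max\{1,\Phi\}\,R^*$.*
2. *If $N\ge k$ and $\Phi\ge C_0\log(eB)$, then there is an instance with $\mathcal F$ convex and $P$ the average of the $Q_j$, on which $R^*>0$ and $V_{N,m}\ge c\,\Phi R^*/\log^3(eB)$.*

With $N=n$ and $m=0$, the factor $\Phi$ is largest for an adversary of intermediate strength, $B=k^{1/3}$. The theorem also applies to mild shifts. For a large constant $B$, there are instances on which $k/B^3$ times as many labels, together with nearly $k/B^2$ test points, still leave a gap of $cB/\log^3B$.

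Finally, convexity is what produces the exponent $1/3$.

**Theorem 5.** *Suppose the populations are disjoint. Every class $\mathcal F$, convex or not, has a $2\sqrt k$-dominant learner. For infinitely many $k$ and every $n\ge k$, there is such an instance with finite $\mathcal F$ and no $c\sqrt{k/\log k}$-dominant learner.*

The consequences of correct specification can be summarized as follows, where $\tilde O$ hides logarithms:

- Any correct class $\Rightarrow$ a dominant model exists (Wen et al., 2014).
- Correct class and disjoint populations $\Rightarrow$ an $O(k^{1/2})$-dominant learner exists.
- Correct convex class $\Rightarrow$ an $\tilde O(k^{1/3})$-dominant learner exists.

Neither exponent can be improved.

## 5. A Correct Model That Needs Reweighing

All our lower bounds use one construction. It is an $\ell_1$-constrained linear model with exponentially many rare features, and the test population consists of the carriers of one feature. A learner who knows this population knows which coefficient to estimate. An oblivious learner cannot pick that feature out from the noise.

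### 5.1. The Features

Let $\mathcal X=[s]\times[B]$, let $P$ be uniform, and let the $Q_j$ be the $k=sB$ point masses. Write $Q_A$ for the uniform distribution on $A\subseteq\mathcal X$, and $\langle g,h\rangle=s^{-1}\sum_xg(x)h(x)$. For a real parameter $p\in[1,B]$, which will be the size of the gap, set

$$\rho=2/p,\qquad L=s/(32p),\qquad D=\lfloor e^L\rfloor.$$

**Lemma 6.** *There are features $\phi_1,\dots,\phi_D:\mathcal X\to\{-1,0,1\}$, with supports $A_z$ of size $s$, such that:*

- *(P1) $|A_z\cap A_{z'}|\le\rho s$ whenever $z\ne z'$.*
- *(P2) For every $S\subseteq\mathcal X$ of size $s$, the list $\mathcal L_S=\{z:|A_z\cap S|\ge2\rho s\}$ satisfies $\sum_{z\in\mathcal L_S}|A_z\cap S|\le8s\log(eB)$.*
- *(P3) For every $g:\mathcal X\to[-1,1]$, at most $64B$ indices $z$ have $\langle g,\phi_z\rangle\ge1/2$.*

### 5.2. Oblivious and Reweighed Risks

For $N\ge k$, put $t^2=BL/(8N)\le1$ and

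$$\mathcal F=\Big\{t\sum_za_z\phi_z\ \Big|\ \|a\|_1\le1\Big\}.$$

**Proposition 7.** *Suppose $s/p\ge C_0(m+1)\log(eB)$, with $C_0$ sufficiently large.*

*(a) If $z$ is uniform on $[D]$ and $(f,Q)=(t\phi_z,Q_{A_z})$, then every oblivious learner with $N$ training pairs and $m$ test points has average risk at least $t^2/8$.*

*Suppose also that $\gamma p^2\le s$. Then:*

*(b) $R_n(Q)\le Ct^2\log^2(eB)/p$ for every $Q\in\mathcal A_B$.*

*(c) If $N=n$, then $\mathbb E_f\|\hat f_Q-f\|_Q^2\le Ct^2/p$ for every $f\in\mathcal F$ and every $Q=Q_{A_z}$.*

## 6. Conclusions

We have determined, up to logarithms, how much knowledge of the test mixture can be worth for a correct convex model, under squared loss with bounded labels and a known training marginal. The answer is a factor $k^{1/3}$ in minimax risk, and importance reweighing attains it. A dominant model can therefore exist when no learner is close to dominant, so checking for misspecification does not by itself decide whether reweighing is needed. Our dominant learner comes from a minimax argument and need not be efficient. Efficient versions for particular classes, and the exact logarithmic factors, remain open.

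## Appendix A

Except in the proof of Theorem 5, $\mathcal F$ is convex in this appendix. Define

$$H^2(f,g)=\int\big(\sqrt{dP_f}-\sqrt{dP_g}\big)^2\le2.$$

Since $P_f$ is affine in $f$, the function $H^2$ is jointly convex. Given finite measures $\nu_1,\dots,\nu_k$, write $\nu_S=\sum_{j\in S}\nu_j$, and abbreviate the norms of $\nu_j$ and $\nu_S$ by $\|\cdot\|_j$ and $\|\cdot\|_S$.

For a finitely supported prior $\pi$ on $\mathcal F$, let $\mu_i^\pi$ be the posterior mean of $f$ given the first $i$ pairs. On histories of zero likelihood, use the prior mean. With $n_0=\lfloor n/2\rfloor$ and $N\ge n$ pairs, define

$$\mu^\pi=\frac1{N-n_0}\sum_{i=n_0}^{N-1}\mu_i^\pi,\qquad W(\pi',\pi)=\sum_{i=0}^{N-1}H^2(\mu_i^{\pi'},\mu_i^\pi).$$

By convexity, $\mu^\pi\in\mathcal F$ for every data set. Since $N-n_0\ge N/2$, we also have

$$nH^2(\mu^{\pi'},\mu^\pi)\le2W(\pi',\pi)/\gamma. \tag{4}$$

We need four lemmas, which are proved after the theorems. The first three adapt known tools. The fourth is the main step.

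**Lemma 8.** *(i) For all $f,g\in\mathcal F$ and every finite measure $\nu$,*
$$\|f-g\|_\nu^2\le64\,(1+nH^2(f,g))\,R_n(\nu).$$
*(ii) Let $g_U\in\mathcal F$ be indexed by the subsets $U$ of a set $I\subseteq[k]$, and let $\tau\ge1$. For uniformly random $U\subseteq I$,*
$$\mathbb E\sum_{j\in U}\|g_U-g_{U\setminus j}\|_j^2\,\mathbf 1\{nH^2(g_U,g_{U\setminus j})\le\tau\}\le64\tau^2R_n(\nu_I).$$

**Lemma 9.** *If $f\sim\pi$ and $\nu$ is fixed, then $\mathbb E\|\mu^\pi-f\|_\nu^2\le CR_n(\nu)$.*

**Lemma 10.** *Suppose $\pi\ge\kappa\pi'$ with $\kappa>0$, and the data are generated with $f\sim\pi'$. Then $W=W(\pi',\pi)$ satisfies $\mathbb Ee^{W/2}\le\kappa^{-1/2}$ and $\mathbb EW\le\log(1/\kappa)$.*

**Lemma 11.** *Let $(S,f)$ have any finitely supported joint law, with $S\subseteq[k]$, $f\in\mathcal F$ and $R_n(\nu_S)\le1$ almost surely. Given $(S,f)$, draw the data from $P_f^N$. Let $\pi$ be the law of $f$. Then, for every $q\in(0,1/2]$,*
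$$\mathbb E\|\mu^\pi-f\|_S^2\le C\Big(\frac{\Lambda^2}q+\frac{q\Lambda\,\mathbb E|S|}\gamma\Big).$$

### Proof of Theorem 2

Take $N=n$. We first show that, under the hypotheses of Lemma 11,

$$\mathbb E\|\mu^\pi-f\|_S^2\le C\Lambda k^{1/3}. \tag{5}$$

Let $\delta=1/(\Lambda k^{1/3})$ and $J=\{j:\Pr(j\in S)\ge\delta\}$. Let $S'$ be a copy of $S$ independent of $f$ and the data. Applying Lemma 9 conditionally on $S'$ gives

$$\mathbb E\|\mu^\pi-f\|_{S\cap J}^2\le\frac1\delta\sum_j\Pr(j\in S)\,\mathbb E\|\mu^\pi-f\|_j^2=\frac1\delta\,\mathbb E\|\mu^\pi-f\|_{S'}^2\le\frac C\delta.$$

The set $S\setminus J$ has expected size at most $k\delta$. Lemma 11 with $q=\min\{1/2,\Lambda k^{-1/3}\}$ bounds its contribution by $C(\Lambda^2+\Lambda k^{1/3})$. Since $\Lambda\le Ck^{1/3}$, this proves Eq. (5).

Now let $\mathcal N$ consist of the non-negative combinations $\nu=\sum_j\alpha_jQ_j$ with $R_n(\nu)\le1$. By homogeneity and Eq. (3), it suffices to prove

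$$\mathbb E\|\mu^\pi-f\|_\nu^2\le C\Lambda^2k^{1/3}$$

for every finitely supported law of $(\nu,f)$ on $\mathcal N\times\mathcal F$, where $\pi$ is the law of $f$.

Put $r_j=R_n(Q_j)$. Components with $r_j=0$ contribute no error by Lemma 8(i), so we discard them. For the others, set $\nu_j=Q_j/r_j$. Monotonicity gives $\alpha_jr_j\le1$. With $S_u=\{j:\alpha_jr_j\ge u\}$, we have

$$\nu=\int_0^1\nu_{S_u}\,du,\qquad R_n(u\,\nu_{S_u})\le R_n(\nu)\le1.$$

Eq. (5), applied to the measures $u\nu_j$, gives $\mathbb E\|\mu^\pi-f\|_{S_u}^2\le C\Lambda k^{1/3}/u$. Lemma 9, applied to each $\nu_j$, bounds the same quantity by $Ck$. Integrating the second bound over $(0,1/k)$ and the first over $(1/k,1)$ completes the proof. $\square$

### Proof of Theorem 4, part 1

We give one learner for each term of $\Phi$.

*The term $B$.* The average $\bar Q$ of the $Q_j$ lies in $\mathcal A_B$, and every $Q\in\mathcal A_B$ satisfies $Q\le B\bar Q$. The minimax learner for $\bar Q$ therefore has risk at most $BR^*$. In particular, we may assume $R^*>0$ below.

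*The term $\sqrt{s/\gamma}$.* If a learner ignores the test sample, its risk is linear in $Q$. It then suffices to consider the vertices $s^{-1}\sum_{j\in S}Q_j$ with $|S|=s$. Apply Eq. (3) and Lemma 11 with $\nu_j=Q_j/(sR^*)$ and $q=\frac12\min\{1,\sqrt{\gamma/s}\}$. This gives risk at most $C\Lambda^2\max\{1,\sqrt{s/\gamma}\}R^*$.

*The term $s/(m+1)$.* Keep $m'=\min\{m,s-1\}$ test points, and let $J_1,\dots,J_{m'}$ be their populations. To predict at a point of population $J_0$, use a minimax learner $\hat g_\nu$ for $\nu=\sum_{l=0}^{m'}Q_{J_l}$, chosen to depend only on $\nu$. By exchangeability, the risk is

$$\mathbb E\|\hat g_\nu-f\|_{Q_{J_0}}^2=\frac{\mathbb E\|\hat g_\nu-f\|_\nu^2}{m'+1}\le\frac{\mathbb ER_n(\nu)}{m'+1}.$$

Let $M_j$ be the number of indices $l$ with $J_l=j$. At most $s$ populations occur, so $R_n(\nu)\le sR^*\max_jM_j$. Each $M_j$ is binomial with mean at most one. Hence

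$$\mathbb E\max_jM_j\le\log\sum_j\mathbb Ee^{M_j}\le\log k+e-1.$$

The risk is therefore at most $C\Lambda\max\{1,s/(m+1)\}R^*$. $\square$

### Proof of Theorem 5, upper bound

Define $\mathcal N$ and $r_j$ as in the proof of Theorem 2, and fix a finitely supported law of $(\nu,f)$. Disjointness lets us use a different learner on each population. Put $a_j=\alpha_jr_j\le1$ and $J=\{j:\mathbb Ea_j\ge k^{-1/2}\}$.

On each population $j\notin J$, use the minimax learner for $Q_j$. Together these populations contribute at most $\sum_{j\notin J}\mathbb Ea_j\le\sqrt k$.

On the other populations, use the posterior mean $\mu$ given all $n$ pairs. For $j\in J$ we have $\alpha_j\le1/r_j\le\sqrt k\,\mathbb E\alpha_j$. Their contribution is thus at most $\sqrt k\,\mathbb E\|\mu-f\|_{\nu'}^2$, where $\nu'$ is an independent copy of $\nu$. Given $\nu'$, this expectation is a Bayes risk, so it is at most $R_n(\nu')\le1$. Eq. (3) gives the claim. $\square$

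### Proof of Lemma 8

We use the two-point inequality

$$\mathbb E_g\|\hat f-g\|_\nu^2+\mathbb E_h\|\hat f-h\|_\nu^2\ge\tfrac12\|g-h\|_\nu^2\,\big(1-\mathrm{TV}(P_g^n,P_h^n)\big). \tag{6}$$

It follows by integrating $\|\hat f-g\|_\nu^2+\|\hat f-h\|_\nu^2\ge\frac12\|g-h\|_\nu^2$ against the minimum of the two laws.

(i) Let $h=(f+g)/2$ and $h'=h+\lambda(f-g)/2$, where $\lambda^{-2}=2(1+nH^2(f,g))$. Both functions lie in $\mathcal F$, and

$$\mathrm{KL}(P_{h'}\|P_h)\le\chi^2(P_{h'}\|P_h)=\lambda^2\int\frac{(dP_f-dP_g)^2}{2(dP_f+dP_g)}\le\lambda^2H^2(f,g).$$

By Pinsker's inequality, the $n$-sample total variation is at most $1/2$. Eq. (6) gives $2R_n(\nu)\ge\lambda^2\|f-g\|_\nu^2/16$, which is the claim.

(ii) Fix $f_0\in\mathcal F$. Put $\lambda=1/(4\tau)$ and $h_U=(1-\lambda)f_0+\lambda g_U\in\mathcal F$. For a pair $(U,U\setminus j)$ selected by the indicator, joint convexity gives $nH^2(h_U,h_{U\setminus j})\le1/4$. Squared Hellinger distance is subadditive over products and $\mathrm{TV}\le H$, so the $n$-sample total variation is at most $1/2$.

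The average risk of any learner over the functions $h_U$ is

$$2^{-|I|}\sum_{j\in I}\sum_{U\ni j}\Big(\mathbb E_{h_U}\|\hat f-h_U\|_j^2+\mathbb E_{h_{U\setminus j}}\|\hat f-h_{U\setminus j}\|_j^2\Big).$$

By Eq. (6), each selected summand is at least $\lambda^2\|g_U-g_{U\setminus j}\|_j^2/4$. Since $4/\lambda^2=64\tau^2$, the claim follows. $\square$

### Proof of Lemma 9

For $i\ge n_0$, the Bayes risk of $\mu_i^\pi$ is at most $R_i(\nu)\le R_{n_0}(\nu)$. By Jensen's inequality, the same bound holds for $\mu^\pi$. It remains to show that $R_{n_0}(\nu)\le CR_n(\nu)$.

Fix $f_0\in\mathcal F$. We simulate $n$ pairs from $P_g$, where $g=(3f_0+f)/4\in\mathcal F$. Each pair is the next real example with probability $1/4$, and is otherwise drawn from the known law $P_{f_0}$. Apply a minimax learner $\hat g$ to the simulated sample and output $4\hat g-3f_0$. With an unlimited supply of real examples, this has risk at most $16R_n(\nu)$.

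By Hoeffding's inequality, more than $n_0$ real examples are requested with probability at most $e^{-n/8}$. In that event output $f_0$, whose error is at most $64(1+2n)R_n(\nu)$ by Lemma 8(i). Since $(1+2n)e^{-n/8}$ is bounded, the claim follows. $\square$

### Proof of Lemma 10

Let $\ell_i$ and $\ell_i'$ be the marginal likelihoods of the first $i$ pairs under $\pi$ and $\pi'$. Since $P_f$ is affine in $f$, the predictive laws of the next pair are $P_{\mu_i^\pi}$ and $P_{\mu_i^{\pi'}}$. Their Hellinger affinity is $1-H^2/2\le e^{-H^2/2}$. Under $\pi'$, the process

$$\sqrt{\ell_i/\ell_i'}\,\exp\Big(\tfrac12\sum_{l<i}H^2(\mu_l^{\pi'},\mu_l^\pi)\Big)$$

is therefore a supermartingale starting at one. As $\ell_N\ge\kappa\ell_N'$, we get $\sqrt\kappa\,\mathbb Ee^{W/2}\le1$. Jensen's inequality gives the second claim. $\square$

### Proof of Lemma 11

Form $T'\subseteq S$ by keeping each element independently with probability $2q$. Form $T\subseteq T'$ by keeping each element independently with probability $1/2$. Thus $T$ keeps each element of $S$ with probability $q$.

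For each $U$ with $\Pr(T=U)>0$, let $\pi_U$ be the law of $f$ given $T=U$, and write $\mu^U=\mu^{\pi_U}$. Given $T=U$, the data are generated with $f\sim\pi_U$.

*Step 1: Revealing $T$ changes the estimate only slightly.* Compare the law of $T$ with the distribution $U\mapsto k^{-|U|}(1+1/k)^{-k}$ on subsets of $[k]$. This bounds the entropy of $T$ by $1+q\,\mathbb E|S|\log k$. Since $\pi\ge\Pr(T=U)\,\pi_U$, Lemma 10 gives the same bound for $\mathbb EW(\pi_T,\pi)$.

Lemma 8(i) holds for every realization of $S$ and the data. Together with Eq. (4), it yields

$$\mathbb E\|\mu^T-\mu^\pi\|_S^2\le C\big(1+q\Lambda\,\mathbb E|S|/\gamma\big). \tag{7}$$

*Step 2: The estimate $\mu^T$ is accurate on $T$.* Given $T=U$, the measure $\nu_U$ is fixed and $R_n(\nu_U)\le1$. Lemma 9 gives

$$\mathbb E\|\mu^T-f\|_T^2\le C. \tag{8}$$

*Step 3: This accuracy survives leaving one element out.* We show that

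$$\mathbb E\sum_{j\in T}\|\mu^T-\mu^{T\setminus j}\|_j^2\le C\Lambda^2. \tag{9}$$

Put $W_{U,j}=W(\pi_U,\pi_{U\setminus j})$, and split the sum according to whether $W_{T,j}\le4\Lambda$.

For the terms with $W_{T,j}\le4\Lambda$, condition on $T'$ and on the data. Then $(\mu^U)_{U\subseteq T'}$ is a fixed family in $\mathcal F$, the set $T$ is a uniform subset of $T'$, and $R_n(\nu_{T'})\le1$. By Eq. (4) and Lemma 8(ii) with $\tau=8\Lambda$, these terms contribute at most $C\Lambda^2$.

For the other terms, note that the law of $(S,f)$ given $T=U$ is its original law reweighed by $\mathbf 1\{U\subseteq S\}(1-q)^{|S|}$. For $j\in U$, it is therefore the law given $T=U\setminus j$, conditioned further on $j\in S$. With $\kappa=\Pr(j\in S\mid T=U\setminus j)$, this gives

$$\pi_{U\setminus j}\ge\kappa\,\pi_U,\qquad\Pr(T=U)=\frac{q}{1-q}\,\kappa\Pr(T=U\setminus j)\le\kappa\Pr(T=U\setminus j).$$

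If $w>4\Lambda$, then $1+2w\le8e^{w/4}\le8e^{-\Lambda}e^{w/2}$. Also $R_n(\nu_j)\le1$ whenever $j$ can occur in $S$. By Lemma 8(i), Eq. (4) and Lemma 10, the pair $(U,j)$ contributes at most

$$512\,e^{-\Lambda}\kappa^{-1/2}\Pr(T=U)\le512\,e^{-\Lambda}\Pr(T=U\setminus j).$$

Summing over $j$ and over $U\ni j$ gives at most $512\,ke^{-\Lambda}\le C$. This proves Eq. (9).

*Step 4: Accuracy transfers from $T$ to $S$.* Condition on $S$, $f$ and the data. For $j\in S$, the event $j\in T$ has probability $q$ and is independent of $T\setminus j$. Hence

$$\mathbb E\|\mu^T-f\|_{S\setminus T}^2=\frac{1-q}q\,\mathbb E\sum_{j\in T}\|\mu^{T\setminus j}-f\|_j^2\le\frac{C\Lambda^2}q,$$

where the inequality uses Eqs. (8) and (9). Adding Eq. (8) gives $\mathbb E\|\mu^T-f\|_S^2\le C\Lambda^2/q$. Combining this with Eq. (7) proves the lemma. $\square$

## Appendix B

This appendix derives the lower bounds from Proposition 7, and then proves Lemma 6 and Proposition 7. For $z\in[D]$, let

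$$\hat b_z=\frac Bn\sum_{i=1}^ny_i\phi_z(x_i).$$

If $f=t\sum_za_z\phi_z\in\mathcal F$, then $\mathbb E\hat b_z=\langle f,\phi_z\rangle$. Property (P1) therefore gives

$$|\mathbb E\hat b_z-ta_z|\le t\rho. \tag{10}$$

### Proof of Theorem 3

Take $s=B^2$, $p=B$, $N=n$ and $\mathcal Q=\{Q_{A_z}:z\in[D]\}$. The hypotheses of Proposition 7 hold when $B$ is large and $m\le cB/\log B$. Parts (a) and (c) give the result with $r=Ct^2/B$. $\square$

### Proof of Theorem 4, part 2

Take $p=\Phi/(C_0\log(eB))$. Then $1\le p\le B$, $\gamma p^2\le s$ and $s/p\ge C_0(m+1)\log(eB)$. Parts (a) and (b) of Proposition 7 give

$$V_{N,m}\ge t^2/8,\qquad R^*\le Ct^2\log^3(eB)/\Phi.$$

Lemma 8(i), applied to $0$ and $t\phi_1$, shows that $R^*>0$. $\square$

### Proof of Theorem 5, lower bound

Take $p=B\ge8$, $m=0$, $N=n$ and $s=\lceil C_1B\log(eB)\rceil$, with $C_1\ge C_0$ large. Use the finite class $\{t\phi_z:z\in[D]\}$. Proposition 7(a) involves only this class, so it still applies.

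Given $Q=Q_{A_z}$, output $t\phi_z$ if $\hat b_z\ge t/2$, and output $0$ otherwise. By Bernstein's inequality,

$$\Pr\big(|\hat b_z-\mathbb E\hat b_z|\ge t/4\big)\le2e^{-cnt^2/B}=2e^{-cL/8}\le1/B.$$

Outside this event, the test correctly decides whether $f=t\phi_z$, by Eq. (10) and $\rho\le1/4$. The error is then at most $t^2\rho$ by (P1), and it never exceeds $4t^2$. Thus $R_n(Q_{A_z})\le6t^2/B$ for the finite class.

Any $G$-dominant learner therefore has $G\ge B/48$. Since $k=sB$ is of order $B^2\log B$, the claim follows. $\square$

### Proof of Lemma 6

For each $z$ and each of the $s$ rows of $\mathcal X$, independently place a uniformly random sign in one uniformly random cell of that row.

For a fixed $S$ of size $s$, the overlap $X_z=|A_z\cap S|$ is a sum of independent Bernoulli variables with total mean $s/B$. Hence

$$\mathbb Ee^{X_z-\rho s}\le e^{(e-1)s/B-2s/p}\le e^{-8L}.$$

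Taking $S=A_{z'}$ shows that (P1) fails with probability at most $\frac12D^2e^{-8L}\le\frac12$.

Next, $\mathbb E\exp\sum_z(X_z-\rho s)_+\le(1+e^{-8L})^D\le e$, and there are at most $(eB)^s$ sets $S$. Except with probability $e^{-2}$, all of them satisfy

$$\sum_z(X_z-\rho s)_+\le s\log(eB)+3\le4s\log(eB).$$

For $z\in\mathcal L_S$ we have $X_z\le2(X_z-\rho s)$, which gives (P2).

For a fixed $g\in\{-1,1\}^{\mathcal X}$, the variable $Y_z=s\langle g,\phi_z\rangle$ is a sum of $s$ independent signs. Hence $\mathbb Ee^{(Y_z-s/4)/4}\le e^{-s/32}\le e^{-L}$. The same argument shows that, except with probability $e^{-2}$, all $2^k$ such functions satisfy

$$\sum_z(Y_z-s/4)_+\le4(k\log2+3)\le16k.$$

The left side is convex in $g$, so the bound extends to $[-1,1]^{\mathcal X}$. Each index counted in (P3) contributes at least $s/4$, which gives (P3).

Since $\frac12+2e^{-2}<1$, all three properties hold for some outcome. $\square$

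### Proof of Proposition 7

**(a)** Compare the law of the data given $z$ with $P_0^N\times P^m$. We have $\mathrm{KL}(P_{t\phi_z}\|P_0)\le\|t\phi_z\|_P^2=t^2/B$ and $\mathrm{KL}(Q_{A_z}\|P)=\log B$. The mutual information between $z$ and the data is therefore at most

$$Nt^2/B+m\log B=L/8+m\log B.$$

Let $g$ be $\hat f/t$ clipped to $[-1,1]$. If $\|\hat f-t\phi_z\|_{Q_{A_z}}^2\le t^2/4$, then $\langle g,\phi_z\rangle\ge1/2$. By (P3), $z$ then belongs to a list of at most $64B$ indices determined by $\hat f$. By Fano's inequality for lists, this has probability at most

$$\frac{L/8+m\log B+\log2}{\log(D/(64B))}\le\frac{L/4}{L/2}=\frac12,$$

when $C_0$ is large. The average risk is thus at least $t^2/8$.

**(b)** Since $R_n$ is convex, it suffices to treat $Q=Q_S$ with $|S|=s$. Use the learner $\hat f=\sum_{z\in\mathcal L_S}\hat b_z\phi_z$.

Let $\ell=8\log(eB)$, and let $d(x)$ be the number of $z\in\mathcal L_S$ with $x\in A_z$. Property (P2) gives $\mathbb E_Qd\le\ell$ and $d\le|\mathcal L_S|\le\ell/(2\rho)$. Hence $\rho\,\mathbb E_Qd^2\le\ell^2/2$.

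By Eq. (10), the bias satisfies

$$|\mathbb E\hat f-f|\le t\rho\,d+t\Big|\sum_{z\notin\mathcal L_S}a_z\phi_z\Big|.$$

Each feature outside the list has $\|\phi_z\|_Q^2\le2\rho$. The integrated squared bias is therefore at most $t^2\rho(\ell^2+4)$.

For the variance, put $\psi_x=\sum_{z\in\mathcal L_S}\phi_z(x)\phi_z$, so that $\hat f(x)=(B/n)\sum_iy_i\psi_x(x_i)$. By (P1),

$$\operatorname{Var}\hat f(x)\le\frac Bn\langle\psi_x,\psi_x\rangle\le\frac Bn\big(d(x)+\rho\,d(x)^2\big).$$

Its integral under $Q$ is at most $(B/n)(\ell+\ell^2/2)$. Finally, $B/n=256\gamma pt^2/s\le256t^2/p$, which proves (b).

**(c)** Fix $z$, and write $\phi=\phi_z$, $A=A_z$ and $\xi=y-f(x)$. Let $\mathcal G$ be the convex hull of $\{\pm\phi_{z'}:z'\ne z\}$, and define

$$\hat{\mathbb E}g=\frac Bn\sum_{i:\,x_i\in A}g(x_i,y_i).$$

We can write $f=t(a\phi+u)$ and $\hat f_Q=t(\hat a\phi+\hat u)$, with $|a|,|\hat a|\le1$, $u\in\mathcal G$ and $\hat u\in(1-|\hat a|)\mathcal G$. By (P1),

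$$\|\hat f_Q-f\|_Q\le t\,(|a-\hat a|+2\sqrt\rho).$$

It remains to prove that $\mathbb E(a-\hat a)^2\le C\rho$.

Suppose $a\ne\hat a$, and let $\sigma=\operatorname{sign}(a-\hat a)$. Then $\sigma t\phi-\hat f_Q$ is a positive multiple of $\psi=\sigma\phi-v$, where $v=\hat u/|\sigma-\hat a|\in\mathcal G$. Since $\sigma t\phi\in\mathcal F$, first-order optimality in Eq. (2) gives $\hat{\mathbb E}[(y-\hat f_Q)\psi]\le0$. Equivalently,

$$\hat{\mathbb E}[(f-\hat f_Q)\psi]\le-\hat{\mathbb E}[\xi\psi].$$

On $A$ we have $|\phi|=1$ and $|\psi|\le2$, so

$$(f-\hat f_Q)\psi/t\ge|a-\hat a|-2|v|-2|u|-2|\hat u|.$$

Define

$$Z_0=|\hat{\mathbb E}[\xi\phi]|,\qquad Z_1=\max_{z'\ne z}\hat{\mathbb E}|\phi_{z'}|,\qquad Z_2=\max_{z'\ne z}|\hat{\mathbb E}[\xi\phi_{z'}]|.$$

The two preceding inequalities, together with $|a-\hat a|\le2$, imply

$$|a-\hat a|\le2|1-\hat{\mathbb E}1|+6Z_1+(Z_0+Z_2)/t. \tag{11}$$

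This also holds trivially when $a=\hat a$.

Put $\eta=BL/n=8t^2$. Since $n\ge k$, we have $\eta\le L/s\le\rho$. Variance calculations give

$$\mathbb E(1-\hat{\mathbb E}1)^2\le B/n\le1/s\le\rho,\qquad\mathbb EZ_0^2\le B/n\le256t^2/p.$$

Each average in $Z_1$ and $Z_2$ has $n$ independent summands bounded by $2B$, with variance at most $B\rho$ by (P1). The means are at most $\rho$ in $Z_1$ and are zero in $Z_2$. We apply Bernstein's inequality, take a union bound over at most $e^L$ indices, and integrate the tail. This yields

$$\mathbb EZ_1^2\le C(\rho^2+\rho\eta+\eta^2)\le C\rho,\qquad\mathbb EZ_2^2\le C(\rho\eta+\eta^2)\le C\rho t^2.$$

Substituting these four estimates into Eq. (11) gives $\mathbb E(a-\hat a)^2\le C\rho$, which proves (c). $\square$
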